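# Fixed-Budget Differentially Private Best Arm Identification with Fewer Individuals than Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private best arm identification (BAI) with $K$ arms, a budget of $T$ pulls, and a pool of $N$ individuals, each of whom may be evaluated on several arms. Chen, Karthik, Chee and Tan (2024) showed that the budget is governed by a sum $H_{\rm BAI}+H_{\rm pri}$ when every pull uses a new individual. We show that this budget cannot in general be attained with substantially fewer individuals, although without privacy it can. For every sequence of gaps, we determine the achievable pairs $(T,N)$ up to logarithmic factors, under both approximate and pure differential privacy. Under approximate privacy a third term appears, which can be as large as $H_{\rm pri}^2/N$. Already at $\varepsilon=1$, there are Bernoulli problems that can be solved privately with $\tilde O(K)$ pulls, or with $\tilde O(\sqrt K)$ individuals, but require $NT=\tilde\Omega(K^2)$ throughout $\sqrt K\le N\le K$. Under pure privacy, when the rewards of one individual may be dependent, the budget can jump by a factor of nearly $K$ once $N$ falls below $H_{\rm pri}$. A policy that does not know the gaps matches these bounds.

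## 1 Introduction

In fixed-budget BAI, a decision maker spends a given number of pulls to find the arm with the largest mean (Audibert et al., 2010; Karnin et al., 2013). Efficient policies stop pulling poor arms early, so their pulls carry information about the rewards. Chen et al. (2024) therefore require the entire sequence of pulls to be differentially private (DP). For linear bandits of dimension $d$, their policy DP-BAI has error probability $\exp(-\Omega(T/(H\log d)))$ for large $T$. Here $H=H_{\rm BAI}+H_{\rm pri}$ is the sum of a statistical term and a privacy term.

**Motivation:** Appendix C of Chen et al. (2024) shows that their guarantee protects a person's whole record, provided that each pull is made on a new person. In many applications one person can serve many arms. For example, racing methods for model selection evaluate all surviving models on the same validation records (Maron and Moore, 1993). Pulls then measure computation, while individuals measure the amount of sensitive data. Without privacy, one policy nearly minimises both. We ask whether the guarantee of DP-BAI can be improved in the same way.

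**Problem Setup:** Each of $N$ individuals holds a reward in $[0,1]$ for each of $K$ arms. A pull reveals one reward of one individual. The pulls and the recommendation must be DP with respect to replacing an individual. We work with unstructured means. This is the case of orthogonal features, which Chen et al. (2024) also use for their lower bound.

**Overview of Prior Works:** Azize et al. (2023) and Jourdan and Azize (2025) study private BAI with fixed confidence, and K. Chen et al. (2026) study its fixed-budget exponent. In these works one individual contributes one observed reward. Private selection (McSherry and Talwar, 2007; Steinke and Ullman, 2017) is at the other extreme: it counts individuals and reads all their rewards for free. Blocki et al. (2025) show that privacy can rule out sublinear query complexity for a secret-shared version of one-way marginals, with unobserved queries. They also point out that spreading queries over individuals reduces sensitivity. We know of no earlier bounds on the joint cost in pulls and individuals for BAI.

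Our lower bounds use fingerprinting (Bun et al., 2014) in its score form (Cai et al., 2023). The closest argument is that of Luu (2026), for regret under joint privacy with one new person per round. That proof also uses an anchor arm, independent random means, derivatives of pull counts, and resampling of one person. We additionally track which rewards of each individual were read, and treat all scales of gaps together. These two steps produce the product $NT$ and a bound for every gap sequence.

**Our Contributions:** We introduce two hardness parameters, $H_N$ for approximate DP and $H^0_N$ for pure DP. We prove that they determine the optimal budget up to logarithmic factors in $T$ and $N$ (Theorems 4.2 and 4.4). Both are of order $H$ when $N\ge H_{\rm pri}$, and both can be polynomially larger otherwise. Thus the pulls counted by $H_{\rm BAI}$ can share individuals, while those counted by $H_{\rm pri}$ in general cannot.

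For linearly growing gaps we prove a sharper bound (Theorem 4.5). A policy whose budget is within a factor $R$ of $H\log K$ can make only $O(R^2\log^2R)$ pulls per individual on average. The use of one individual per pull in DP-BAI is therefore close to necessary.

## 2 Notations and Preliminaries

Let $K\ge2$ and $M=\lceil\log_2K\rceil$. An *instance* $v$ is a distribution on $[0,1]^K$ with a unique best arm $i^*$. Its ordered gaps are $0=\Delta_{(1)}<\Delta_{(2)}\le\dots\le\Delta_{(K)}$. The reward array $X\in[0,1]^{K\times N}$ has one column per individual, and the columns are i.i.d. with law $v$.

A *profile* is a sequence $\Delta=(\Delta_2\le\dots\le\Delta_K)$ in $(0,1]$. Let $\mathcal P(\Delta)$ be the set of instances with $\Delta_{(j)}\ge\Delta_j$ for all $j\ge2$. Equivalently, for every $j$, at most $j-1$ arms have gap below $\Delta_j$, counting the best arm. Let $\mathcal P_{\rm ind}(\Delta)\subset\mathcal P(\Delta)$ consist of the products of Bernoulli distributions.

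**The Fixed-Budget Regime:** At time $t$, a policy uses its past observations and its own randomness to choose a new pair $(A_t,J_t)\in[K]\times[N]$, and observes $X_{A_t,J_t}$. After at most $T$ pulls it recommends an arm $\hat I$. The *transcript* $Z$ consists of the sequence of pairs and $\hat I$. Let $I_{i,\iota}$ indicate that arm $i$ was pulled on individual $\iota$, and let $T_i=\sum_\iota I_{i,\iota}$. Then $T_i\le N$ and $\sum_iT_i\le T$.

**The Differential Privacy Constraint:**

**Definition 2.1.** A policy is $(\varepsilon,\delta)$-DP if
$$\mathbb P(Z\in\mathcal S\mid X=\mathbf x)\le e^\varepsilon\,\mathbb P(Z\in\mathcal S\mid X=\mathbf x')+\delta$$
for all sets $\mathcal S$ and all arrays $\mathbf x,\mathbf x'$ that differ in one column.

For $N=T$, $J_t=t$ and $\delta=0$, this is the table-DP of Azize and Basu (2023), which Chen et al. (2024) prove equivalent to their own definition. There the individual used by each pull is determined by the time index. Proposition 4.7 treats the case in which $J_t$ is kept secret.

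## 3 Our Methodology

Suppose that $q$ arms are evaluated on the same individuals. Releasing all $q$ empirical means requires noise that grows polynomially with $q$. To retain the best arm, however, it suffices to select accurately the arms that are close to it. We therefore pick survivors one at a time with the exponential mechanism, as in Bhaskar et al. (2010). Earlier picks receive more of the privacy budget, so the policy need not know how many arms are close to the best.

### 3.1 The DP-Knockout Policy

**Policy-Specific Notations:** Given a target error probability $\beta\in(0,1/2]$, let $\ell=\lceil\log_2(4K^3/\beta)\rceil$ and
$$
\varepsilon_k=\begin{cases}\varepsilon/(k\ell),&\delta=0,\\[2pt] \varepsilon/\sqrt{8k\ell\log(1/\delta)},&0<\delta\le1/2,\ \varepsilon\le1.\end{cases}
$$

**Initialisation:** Add dummy arms with reward $0$ until there are $2^M$ arms, and make all arms active. Dummy arms need not actually be pulled.

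**Policy Description:** In each of $M$ phases, with $s$ active arms, proceed as follows.

1. Set $n=\lfloor\min\{T/(Ms),\,N/M\}\rfloor$. Let $q$ be the smallest power of two with $q\ge\min\{s,\max\{2\ell,\,snM/N\}\}$.
2. Partition the active arms uniformly at random into groups of size $q$. Assign the next $n$ unused individuals to each group.
3. Pull every arm on all the individuals of its group. Let $S_i$ be the total reward of arm $i$ in this phase.
4. In each group, for $k=1,\dots,q/2$, pick a previously unpicked arm $i$ with probability proportional to $\exp(\varepsilon_kS_i/2)$. Only the picked arms stay active.

Recommend the last active arm, or arm $1$ if the last arm is a dummy.

Since $nM/N\le1$, we have $q\ge snM/N$. Each phase therefore uses at most $T/M$ pulls and $N/M$ individuals.

## 4 Theoretical Results

All proofs are in the supplementary material.

**Proposition 4.1.** DP-Knockout is $(\varepsilon,\delta)$-DP.

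### 4.1 The Hardness Parameters

For a profile $\Delta$, define
$$
H_{\rm BAI}=\max_j\frac j{\Delta_j^2},\qquad H_{\rm pri}=\max_j\frac j{\varepsilon\Delta_j},\qquad H=H_{\rm BAI}+H_{\rm pri}.
$$
These are the quantities of Chen et al. (2024) for $K\le d^2$. Put
$$
h(x)=\frac1{x^2}+\frac1{\varepsilon x},\qquad D=h(\Delta_2),\qquad C_j=h(\Delta_j)+\frac{j}{N\varepsilon^2\Delta_j^2}.
$$
Our hardness parameters are
$$
H_N=\max_{2\le s\le K}\ s\min_{2\le j\le s}C_j,
$$
$$
H^0_N=\max_{2\le s\le K}\ s\,\min\Big\{h(\Delta_j):\ 2\le j\le s,\ \text{and either } j=2\text{ or }\tfrac{j}{\varepsilon\Delta_j}\le N\Big\}.
$$
The inner minimum is the number of pulls per arm needed to shorten a list of $s$ arms. The policy may do this by separating the best arm from the arms of rank $j$ and beyond, for whichever $j$ is cheapest.

Taking $j=s$, and using that $h$ is decreasing, gives
$$
H/2\le H_N\le H+H_{\rm pri}^2/N .
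$$
Similarly $H/2\le H^0_N\le KD$, and $H^0_N\le H$ when $N\ge H_{\rm pri}$.

### 4.2 Upper Bound on the Error Probability of DP-Knockout

**Theorem 4.2.** Fix a profile $\Delta$. DP-Knockout errs with probability at most $\beta$ on every $v\in\mathcal P(\Delta)$ in each of the following cases.

(a) $0<\delta\le1/2$, $\varepsilon\le1$, $N\ge WD$ and $T\ge WH_N$, where $W=10^5\ell^5\log(1/\delta)$.

(b) $\delta=0$, $N\ge WD$ and $T\ge WH^0_{N/W}$, where $W=10^5\ell^4$.

Letting $\varepsilon\to\infty$ in (b) recovers the non-private fact that $\tilde O(H_{\rm BAI})$ pulls and $\tilde O(\Delta_2^{-2})$ individuals suffice simultaneously.

### 4.3 Lower Bound on the Error Probability

Throughout this subsection, assume that
$$
\varepsilon\le1,\qquad 0\le\delta\le\frac1{40N},\qquad\Delta_K\le\frac1{16}.
$$
Call a policy *accurate* on a class if it errs with probability at most $1/20$ on every instance in the class. The letter $c$ denotes a positive absolute constant.

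The main tool limits how strongly a private transcript can depend on many means at once.

**Lemma 4.3.** Let an $(\varepsilon,\delta)$-DP policy run on an array of independent entries $Y_{i,\iota}\sim{\rm Ber}(\theta_i)$. Let $\mathcal I$ be a set of arms with $\theta_i\in[1/4,3/4]$.

(a) For functions $f_i$ of the transcript with $0\le f_i\le\psi_i$,
$$
\Big|\sum_{i\in\mathcal I}\partial_{\theta_i}\mathbb Ef_i(Z)\Big|\le4\varepsilon\sqrt{N\sum_{i\in\mathcal I}\mathbb E\big[f_i(Z)^2\,T_i\big]}+8\delta N\sum_{i\in\mathcal I}\psi_i .
$$

(b) For $i\in\mathcal I$, $n>0$, and any transcript event $E\subseteq\{T_i\le n\}$,
$$
|\partial_{\theta_i}\mathbb P(E)|\le\min\{3\sqrt n,\ 4\varepsilon n+8\delta N\}.
$$

Part (b) forces an accurate policy to pull nearly optimal arms often. A small budget forces it to pull poor arms rarely. Its pull counts must therefore respond to many means, and part (a) bounds their total response.

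**Theorem 4.4 (Lower Bound).** Fix a profile $\Delta$.

(a) If an $(\varepsilon,\delta)$-DP policy is accurate on $\mathcal P_{\rm ind}(\Delta)$, then $N\ge cD$ and $T\ge cH_N/M$.

(b) If an $(\varepsilon,0)$-DP policy is accurate on $\mathcal P(\Delta)$, then in addition $T\ge cH^0_{N'}$, where $N'=10^4M^2N$.

Both parts allow the policy to know $\Delta$. Together with Theorem 4.2, they describe the achievable pairs $(T,N)$ up to factors polynomial in $\log K$ and, for $\delta>0$, in $\log(1/\delta)$.

The next result also captures the logarithm in the budget $H\log K$ of DP-BAI.

**Theorem 4.5.** Let $\Delta_j=\sigma\max\{j,m\}$, where $\sigma>0$ and $m$ is an integer with $2\le m\le K/2$. Put $r=K/m$. Suppose that an $(\varepsilon,\delta)$-DP policy is accurate on $\mathcal P_{\rm ind}(\Delta)$. Then, for every integer $1\le\kappa\le\log_2r$,
$$
T\ge c\,\kappa\,r^{1/\kappa}H_{\rm pri}\qquad\text{or}\qquad\sqrt{NT}\ge c\,\kappa\,H_{\rm pri}.
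$$

**Corollary 4.6.** In the same setting, if $2\le R\le c\sqrt r$ and $T\le RH_{\rm pri}\log r$, then
$$
\sqrt{NT}=\Omega\Big(\frac{H_{\rm pri}\log r}{\log R}\Big)\qquad\text{and}\qquad\frac TN=O(R^2\log^2R).
$$

Take $m=\lceil\sqrt K\rceil$ and $\varepsilon\le\Delta_2$. Then $H\asymp H_{\rm pri}$ and $\log r\asymp\log K$, and a polylogarithmic $R$ is achievable by Theorem 4.2. Every such policy needs $\tilde\Omega(H)$ individuals. With an unrestricted budget, $\tilde O(H/\sqrt K)$ individuals suffice.

A polynomial loss remains even when the identities of the individuals are secret.

**Proposition 4.7.** Suppose that only the sequence of arms and the recommendation are required to be $(\varepsilon,\delta)$-DP. Let $\Delta_j=\sigma\sqrt{\max\{j,m\}}$ with $2\le m\le K$. If the policy is accurate on $\mathcal P_{\rm ind}(\Delta)$ and $N\le\sqrt{H_{\rm BAI}/M}/(200\varepsilon)$, then $T\ge cK/\Delta_2^2$.

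## 5 Examples

We evaluate the hardness parameters on three profiles.

**Equal gaps.** If all $\Delta_j$ are equal and $N\ge D$, then $H_N\asymp H_N^0\asymp H\asymp KD$. The smallest budget and the smallest pool are compatible.

**Square-root gaps at $\varepsilon=1$.** Let $\Delta_j=\frac1{16}\sqrt{\max\{j,m\}/K}$ with $m=\lceil\sqrt K\rceil$. Then $H\asymp H_{\rm BAI}\asymp K$ and $D\asymp\Delta_2^{-2}\asymp\sqrt K$. Privacy therefore costs only logarithmic factors in either resource alone. However, $C_j\asymp K(1+j/N)/\max\{j,m\}$, and for $\sqrt K\le N\le K$,
$$
H_N\asymp\frac{K^2}N,\qquad H_N^0\asymp\min\Big\{K^{3/2},\frac{K^3}{N^2}\Big\}.
$$
A private policy with $\tilde O(\sqrt K)$ individuals needs $\tilde\Omega(K^{3/2})$ pulls, whereas a non-private one needs only $\tilde O(K)$. With $m=\lceil K^{0.6}\rceil$ and $N=\lceil K^{0.45}\rceil$ instead, Proposition 4.7 gives $T=\Omega(K^{1.4})$ for large $K$ even with secret identities.

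**Linear gaps.** Let $\Delta_j=\max\{j,m\}/(16K)$ and $\varepsilon=\Delta_2$. Then $H\asymp H_{\rm pri}$ and $D\asymp H/m$. For $N\ge D$,
$$
H_N\asymp\min\Big\{KD,\ H+\frac{H^2}N\Big\},\qquad
H^0_N\asymp\begin{cases}H,&N\ge H_{\rm pri},\\ KD,&N<H_{\rm pri}.\end{cases}
$$
The budget $KD$ is that of uniform sampling. For $m\asymp K^{2a}$ and $N\asymp H/K^a$ with small $a>0$, the two parameters are of order $K^aH$ and $K^{1-2a}H$. Pure and approximate DP thus differ by a factor $\tilde\Theta(K^{1-3a})$, even for polynomially small $\delta$. The exponent cannot exceed $1$, since $H_N^0\le KD\le KH_N$.

## 6 Conclusions and Future Work

The budget of DP-BAI can be attained, up to logarithms, with $\tilde O(\Delta_2^{-2}+H_{\rm pri})$ individuals. We have shown that this number is necessary on some profiles, and determined the cost of a smaller pool on every profile.

Our bounds match at constant or polynomially small error probability. We do not determine the error exponent as both resources tend to infinity, and the logarithmic factors in Theorem 4.2 are not optimised. Theorem 4.4(b) uses dependence among the rewards of one individual. For pure DP with independent arms, our results only place the budget between $H_N$ and $H^0_N$, up to logarithms. We also leave open how much a linear structure with $d\ll K$ improves the trade-off.

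# Supplementary Material

## A Useful Facts

**Fact A.1** (McSherry and Talwar, 2007). If replacing one individual changes each score $S_i$ by at most $1$, then choosing $i$ with probability proportional to $\exp(\varepsilon S_i/2)$ is $(\varepsilon,0)$-DP.

**Fact A.2** (basic composition; Bun and Steinke, 2016). An adaptive composition of $(\varepsilon_k,0)$-DP mechanisms is $(\sum_k\varepsilon_k,0)$-DP. With $\rho=\frac12\sum_k\varepsilon_k^2$, it is also $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

## B Proof of Proposition 4.1

The values of $s$, $n$ and $q$ do not depend on the data. Each individual who is used therefore belongs to a predetermined group of a predetermined phase. Condition on the earlier phases, the current partition, and the picks in the other groups. None of these depends on that individual.

Replacing the individual changes each $S_i$ in the group by at most $1$. By Fact A.1, the $k$th pick is $(\varepsilon_k,0)$-DP. Moreover, $\sum_{k\le q/2}1/k\le1+\log K\le\ell$.

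If $\delta=0$, then $\sum_k\varepsilon_k\le\varepsilon$. Otherwise $\rho\le\varepsilon^2/(16\log(1/\delta))$, so $\rho+2\sqrt{\rho\log(1/\delta)}\le\varepsilon$. By Fact A.2, the picks of the group are $(\varepsilon,\delta)$-DP. The rest of the transcript depends on the individual only through these picks. ∎

## C Proof of Theorem 4.2

Consider a phase with $s$ active arms, including $i^*$. Put $s'=\max\{2,s/16\}$, which is an integer in $[2,K]$. Let $j\le s'$ attain the inner minimum at $s'$ in the definition of $H_N$ in case (a), or of $H^0_{N/W}$ in case (b). Let $C\ge1$ be that minimum.

The assumption on $T$ gives $T\ge WsC/16$. Since $N\ge D\ge1/(\varepsilon\Delta_2)$, we also have $C\le C_2\le3D$, and hence $N\ge WC/3$. As $M\le\ell$, it follows that
$$
n\ge wC,\qquad w:=W/(32\ell).\tag{1}
$$

**The number of relevant picks.** Let $b=\min\{j-1,\max\{\ell,\lceil6jq/s\rceil\}\}$. We claim that
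$$
b\le q/2\qquad\text{and}\qquad b\le24\ell\max\{1,jn/N\}.\tag{2}
$$
Both are clear for $j=2$, so assume $2<j\le s/16$. If $q=s$, then $b<j\le q/2$. If $q<s$, then $\ell\le q/2$ and $6jq/s\le q/2$, where $q/2$ is an integer. This proves the first inequality. For the second, $q\le2\max\{2\ell,snM/N\}$ gives $6jq/s\le12\ell\max\{1,jn/N\}$.

Next we claim that
$$
n\Delta_j^2\ge8\ell\qquad\text{and}\qquad\varepsilon_bn\Delta_j\ge4\ell.\tag{3}
$$
The first inequality follows from (1). In case (a), (1) and (2) give
$$
(\varepsilon_bn\Delta_j)^2\ge\frac{\min\{(\varepsilon n\Delta_j)^2,\ nN\varepsilon^2\Delta_j^2/j\}}{192\,\ell^2\log(1/\delta)}\ge\frac w{192\,\ell^2\log(1/\delta)}\ge16\ell^2.
$$
In case (b) with $j=2$, we have $b=1$ and $\varepsilon_bn\Delta_j\ge w/\ell\ge4\ell$. In case (b) with $j>2$, we have $\varepsilon N\Delta_j/j\ge W$, so
$$
\varepsilon_bn\Delta_j\ge\frac{\min\{\varepsilon n\Delta_j,\ \varepsilon N\Delta_j/j\}}{24\ell^2}\ge\frac w{24\ell^2}\ge4\ell .
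$$

**Survival of the best arm.** Call an arm other than $i^*$ *near* if its gap is below $\Delta_j$, and *far* otherwise. There are at most $j-2$ near arms, and dummy arms are far. We bound three events in the group of $i^*$.

1. *The group contains at least $b$ near arms.* This is impossible if $b=j-1$. Otherwise its probability is at most $\binom{j-2}b(q/s)^b\le(ejq/(sb))^b\le2^{-\ell}$.
2. *Some far arm $i$ has $S_{i^*}-S_i<n\Delta_j/2$.* This difference is a sum of $n$ independent variables in $[-1,1]$, each with mean at least $\Delta_j$. By Hoeffding's inequality and (3), the probability is at most $qe^{-n\Delta_j^2/8}\le qe^{-\ell}$.
3. *Event 2 does not occur, but one of the first $b$ picks is a far arm while $i^*$ is still unpicked.* Since $\varepsilon_k$ decreases with $k$, the probability is at most $bq\,e^{-\varepsilon_bn\Delta_j/4}\le bqe^{-\ell}$.

Outside these events, $i^*$ is among the first $b\le q/2$ picks and survives. Since $b\le K$ and $q\le2K$, the phase fails with probability at most $4K^22^{-\ell}$. Summing over $M\le K$ phases gives at most $\beta$. ∎

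## D Proof of Lemma 4.3

Let $\xi_{i,\iota}=(Y_{i,\iota}-\theta_i)/(\theta_i(1-\theta_i))$ for $i\in\mathcal I$. These scores are independent and centred, with $|\xi_{i,\iota}|\le4$ and variance at most $16/3$. Differentiating the Bernoulli likelihood gives
$$
\partial_{\theta_i}\mathbb Ef_i(Z)=\sum_\iota\mathbb E[f_i(Z)\xi_{i,\iota}]=\sum_\iota\mathbb E[f_i(Z)I_{i,\iota}(Z)\xi_{i,\iota}].\tag{4}
$$
The second equality holds because $\mathbb P(Z=z\mid Y)$ depends only on the entries read in $z$. Thus $\mathbb E[\mathbf 1\{Z=z\}\xi_{i,\iota}]=0$ whenever $I_{i,\iota}(z)=0$.

Fix $\iota$ and set $G(z)=\sum_{i\in\mathcal I}f_i(z)I_{i,\iota}(z)\xi_{i,\iota}$, so that $|G|\le4\sum_i\psi_i$. Let $Z'$ be the transcript obtained after replacing column $\iota$ by an independent copy. It has the law of $Z$ and is independent of the original column. Hence
$$
\mathbb EG(Z')=0,\qquad\mathbb E|G(Z')|\le\frac4{\sqrt3}\,\mathbb E\sqrt{\textstyle\sum_if_i(Z)^2I_{i,\iota}(Z)}.
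$$

Condition on both arrays, and let $g$ be the positive or negative part of $G$. Integrating Definition 2.1 over the level sets of $g$, in both directions, gives
$$
|\mathbb Eg(Z)-\mathbb Eg(Z')|\le(e^\varepsilon-1)\,\mathbb Eg(Z')+4\delta\textstyle\sum_i\psi_i .
$$
Add the bounds for the two parts, average over the arrays, and sum over $\iota$. Since $\frac4{\sqrt3}(e^\varepsilon-1)\le4\varepsilon$ for $\varepsilon\le1$, we obtain
$$
\Big|\sum_i\partial_{\theta_i}\mathbb Ef_i(Z)\Big|\le4\varepsilon\sum_\iota\mathbb E\sqrt{\textstyle\sum_if_i(Z)^2I_{i,\iota}(Z)}+8\delta N\sum_i\psi_i.\tag{5}
$$
The Cauchy–Schwarz and Jensen inequalities now give (a).

Applying (5) to a single arm with $f_i=\mathbf 1_E$ gives the bound $4\varepsilon n+8\delta N$ in (b). For the other bound, let $S$ be the sum of the scores of the first $\min\{T_i,\lfloor n\rfloor\}$ pulls of arm $i$. Every pull reads a new entry, so $S$ is a sum of martingale differences and $\mathbb ES^2\le16n/3$. By (4), $|\partial_{\theta_i}\mathbb P(E)|=|\mathbb E[\mathbf 1_ES]|\le3\sqrt n$. This last bound does not use privacy. ∎

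## E Proof of Theorem 4.4

### E.1 The Hard Instances

Fix ranks $2\le m\le s\le K$, and put $\gamma=\Delta_m$ and $\Gamma=\Delta_s$. Let $u_1=0$, and let $u_2,\dots,u_s$ be i.i.d. in $[\gamma,\Gamma]$. Write $\Lambda(A)=(s-1)\mathbb P(u_2\in A)$ for the expected number of these variables in a set $A$. Call the prior *admissible* if
$$
\mathbb P(u_2=\Gamma)\ge\tfrac12\qquad\text{and}\qquad\Lambda([\gamma,\Delta_j))\le\tfrac j{200}\quad\text{for }m<j\le s.
$$

Arms beyond $s$ always yield $0$. Each arm $i\le s$ has mean $\frac12-u_i$, realised in one of two ways.

- *Independent family:* the rewards are independent ${\rm Ber}(\frac12-u_i)$ variables.
- *Masked family:* $X_{i,\iota}=Y_{i,\iota}\mathbf 1\{V_\iota\ge2u_i\}$, where the $Y_{i,\iota}\sim{\rm Ber}(\frac12)$ and $V_\iota\sim{\rm Unif}[0,1]$ are all independent.

For $x\in[\gamma,\Gamma]$ and $n>0$, define
$$
p_n(x)=\frac1{s-1}\sum_{i=2}^s\mathbb P(T_i\le n\mid u_i=x).
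$$
Here the conditioning means that $u_i$ is set to $x$ and the other coordinates are drawn from the prior. Let $c_1=10^{-5}$.

**Lemma E.1.** Let the prior be admissible. Suppose that an $(\varepsilon,\delta)$-DP policy is accurate on $\mathcal P_{\rm ind}(\Delta)$ in the case of the independent family, or on $\mathcal P(\Delta)$ in the case of the masked family. Then:

(a) $p_n(x)\le1/4$ whenever $n\le c_1h(x)$;

(b) $p_n(\Gamma)\ge3/4$ whenever $T\le(s-1)n/8$.

*Proof.* (a) Fix $i\in\{2,\dots,s\}$. Let $\mathcal G$ be the event that, for every $m<j\le s$, at most $j-3$ of the variables $u_{i'}$ with $i'\notin\{1,i\}$ lie below $\Delta_j$. Writing $k=j-2\ge1$ and using $j\le3k$, a union bound gives
$$
\mathbb P(\mathcal G^c)\le\sum_{k\ge1}\frac{(3k/200)^k}{k!}\le\sum_{k\ge1}\Big(\frac{3e}{200}\Big)^k\le\frac1{20}.
$$

Fix the other coordinates in $\mathcal G$, and let $v$ be the instance with $u_i=x$. Obtain $v'$ by raising the Bernoulli parameter of arm $i$ until its mean is $\frac12+\gamma$. The parameter increases by $x+\gamma$ in the independent family, and by $(x+\gamma)/(1-2x)$ in the masked family. In both cases the increase is at most $3x$, and the parameter stays in $[1/4,3/4]$.

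The best arm is $1$ in $v$ and $i$ in $v'$. Both instances lie in $\mathcal P(\Delta)$, because the arms with gap below $\Delta_j$ are as follows:

- for $j\le m$, only the best arm;
- for $m<j\le s$, at most arms $1$ and $i$ and $j-3$ others;
- for $j>s$, at most the first $s$ arms.

Let $E=\{T_i\le n,\ \hat I\ne i\}$. In the masked family, conditionally on $(V_\iota)$, the policy is an $(\varepsilon,\delta)$-DP policy on the array $Y$. Lemma 4.3(b) therefore applies in both families, and gives
$$
|\mathbb P_v(E)-\mathbb P_{v'}(E)|\le3x\min\{3\sqrt n,\ 4\varepsilon n+8\delta N\}.
$$
Since $n\le c_1h(x)$, either $nx^2\le2c_1$ or $\varepsilon nx\le2c_1$. The right side is accordingly at most $9\sqrt{2c_1}$ or $24c_1+3/80$. Both numbers are below $1/20$. Thus
$$
\mathbb P_v(T_i\le n)\le\mathbb P_v(\hat I=i)+\mathbb P_{v'}(\hat I\ne i)+\tfrac1{20}\le\tfrac3{20}.
$$
Adding $\mathbb P(\mathcal G^c)$ proves (a).

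(b) At most $T/n$ arms are pulled more than $n$ times. Therefore
$$
\frac{s-1}2\big(1-p_n(\Gamma)\big)\le\sum_{i=2}^s\mathbb P(T_i>n)\le\frac Tn\le\frac{s-1}8.\qquad∎
$$

We will use the lemma in the following form:
$$
n\le c_1h(\gamma)\ \text{ and }\ p_n(\Gamma)-p_n(\gamma)<\tfrac12\quad\Longrightarrow\quad T>\frac{sn}{16}.\tag{6}
$$

### E.2 Proof of Part (a)

First take $m=s=2$ in the independent family. By Lemma E.1(a), $T_2>c_1D$ with positive probability. Hence $N>c_1D$.

Now fix $s$ and let $n^*=\min_{2\le j\le s}C_j$. We have $n^*\le C_2\le D+2D^2/N\le3D/c_1$. There is therefore a largest $m\in[2,s]$ with $h(\Delta_m)\ge c_1n^*/3$. For $m<j\le s$, the term $j/(N\varepsilon^2\Delta_j^2)$ of $C_j$ must be at least $n^*/2$. That is,
$$
\Delta_j\le\sigma\sqrt j,\qquad\text{where }\sigma^2=\frac2{N\varepsilon^2n^*}.
$$

Give $\Lambda$ the density $\lambda(x)=(x+\sigma)/(300\sigma^2)$ on $[\gamma,\Gamma)$, and put its remaining mass at $\Gamma$. For $m<j\le s$,
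$$
\Lambda([\gamma,\Delta_j))\le\frac{j/2+\sqrt j}{300}\le\frac j{200}.
$$
The continuous part has mass at most $s/200\le(s-1)/2$, so the prior is admissible. If $\gamma<\Gamma$, then $s\ge3$ and $\Gamma\le\sigma\sqrt s$. In all cases, therefore,
$$
\int_\gamma^\Gamma\frac{dx}{\lambda(x)}\le300\sigma^2\log(1+\sqrt s)\le300\sigma^2M.\tag{7}
$$

Put $\psi(x)=\mathbf 1\{\gamma\le x<\Gamma\}/\lambda(x)$. The probabilities $\mathbb P_u(T_i\le n)$ are polynomials in $u$. By the fundamental theorem of calculus,
$$
p_n(\Gamma)-p_n(\gamma)=\mathbb E\sum_{i=2}^s\psi(u_i)\,\partial_{u_i}\mathbb P_u(T_i\le n).\tag{8}
$$
For fixed $u$, apply Lemma 4.3(a) to $f_i=\psi_i\mathbf 1\{T_i\le n\}$ with the constants $\psi_i=\psi(u_i)$. We have
$$
f_i^2T_i\le n\psi_i^2,\qquad\mathbb E\sum_i\psi_i^2=\int_\gamma^\Gamma\frac{dx}{\lambda(x)},\qquad\mathbb E\sum_i\psi_i=\Gamma-\gamma .
$$
Averaging over $u$ and using Jensen's inequality and (7) gives
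$$
p_n(\Gamma)-p_n(\gamma)\le4\varepsilon\sqrt{300Nn\sigma^2M}+8\delta N\Gamma\le4\sqrt{\frac{600Mn}{n^*}}+\frac1{80}.
$$

Choose $n=c_1^2n^*/(3M)$. The last expression is then below $1/2$, and $n\le c_1h(\gamma)$ by the choice of $m$. By (6), $T>c_1^2sn^*/(48M)$. Maximising over $s$ completes the proof. ∎

### E.3 Proof of Part (b)

We use the masked family. The argument combines a coupling with group privacy, in the manner of Acharya et al. (2021).

Fix $s$. Let $m$ be the largest rank in $[2,s]$ such that $m=2$ or $m/(\varepsilon\Delta_m)\le N'$. The inner minimum in $H^0_{N'}$ then equals $h(\gamma)$. Put $n=c_1h(\gamma)$. By (6), it suffices to find an admissible prior with $p_n(\Gamma)-p_n(\gamma)<1/2$.

This is immediate if $\Gamma=\gamma$, so assume $\Gamma>\gamma$. With $\sigma=1/(\varepsilon N')$, we have $\Delta_j<j\sigma$ for $m<j\le s$.

**The prior.** Let $L$ be the least integer $k\ge1$ with $\gamma+2^k\sigma\ge\Gamma$. Since $\Gamma<s\sigma$, we have $L\le M$ and $2^L\le2s$. Define levels
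$$
x_0=\gamma,\qquad x_k=\gamma+2^k\sigma\quad(1\le k<L),\qquad x_L=\Gamma.
$$
Set $\Lambda(\{x_k\})=2^k/400$ for $k<L$, and put the remaining mass at $x_L$.

The first $L$ levels carry mass at most $2^L/400\le s/200\le(s-1)/2$. Hence $\mathbb P(u_2=\Gamma)\ge1/2$ and $\Lambda(\{x_L\})\ge2^L/400$. For $m<j\le s$, the inequality $x_k<\Delta_j$ implies $2^k<j$, so $\Lambda([\gamma,\Delta_j))\le j/200$. The prior is therefore admissible.

**Information about adjacent levels.** Fix $k<L$. Let $\bar u_i$ record $u_i$ with the values $x_k$ and $x_{k+1}$ merged. Consider two vectors $u,u'$ with the same $\bar u$, and generate their arrays from the same $Y$ and $V$. The arrays can differ only in columns with $V_\iota\in[2x_k,2x_{k+1})$. The expected number of such columns is at most $2^{k+2}N\sigma$.

Under pure DP, changing $t$ columns changes every log-probability by at most $\varepsilon t$. By joint convexity of relative entropy, the transcript laws satisfy ${\rm KL}(\mathbb P_u\|\mathbb P_{u'})\le2^{k+2}\varepsilon N\sigma$. Applying convexity again bounds the conditional mutual information:
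$$
\mathsf I(u;Z\mid\bar u)\le2^{k+2}N/N'.\tag{9}
$$

In the other direction, the $u_i$ are independent given $\bar u$, and $(\bar u_{i'})_{i'\ne i}$ is independent of $u_i$. These facts and data processing give
$$
\mathsf I(u;Z\mid\bar u)\ge\sum_{i=2}^s\mathsf I(u_i;Z\mid\bar u)\ge\sum_{i=2}^s\mathsf I\big(u_i;\mathbf 1\{T_i\le n\}\mid\bar u_i\big).
$$
Let $a_i$ and $a_i'$ be the probabilities of $\{T_i\le n\}$ given $u_i=x_k$ and given $u_i=x_{k+1}$. Let $\bar a_i$ be its probability given $u_i\in\{x_k,x_{k+1}\}$. Both levels have prior probability at least $\pi=2^k/(400(s-1))$. By Pinsker's inequality, the $i$th term of the last sum is at least
$$
2\pi\big[(a_i-\bar a_i)^2+(a_i'-\bar a_i)^2\big]\ge\pi(a_i'-a_i)^2.
$$
Summing over $i$ and using Jensen's inequality and (9), we obtain
$$
\frac{2^k}{400}\big(p_n(x_{k+1})-p_n(x_k)\big)^2\le\frac{2^{k+2}N}{N'}.
$$
Each of the $L\le M$ increments is therefore at most $40\sqrt{N/N'}=0.4/M$. Their sum is below $1/2$, as required. ∎

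## F Proofs of Theorem 4.5 and Corollary 4.6

*Proof of Theorem 4.5.* Use the independent family with $s=K$, $\gamma=m\sigma$ and $\Gamma=K\sigma$. Give $\Lambda$ the constant density $\lambda=1/(200\sigma)$ on $[\gamma,\Gamma)$, and put its remaining mass at $\Gamma$. This prior is admissible, and $H_{\rm pri}=1/(\varepsilon\sigma)=200\lambda/\varepsilon$.

Let $B=r^{1/\kappa}\ge2$, $x_k=\gamma B^k$ and $n_k=c_1/(\varepsilon x_k)$. Lemma E.1(a) gives $p_{n_k}(x_k)\le1/4$. Let $\mathcal K$ be the set of $k\in\{0,\dots,\kappa-1\}$ for which some $y_k\in[x_{k+1}/2,x_{k+1})$ satisfies $p_{n_k}(y_k)\ge3/4$.

**Case 1: $|\mathcal K|\le\kappa/2$.** For $k\notin\mathcal K$, the expected number of pulls of arms with $u_i\in[x_{k+1}/2,x_{k+1})$ is at least
$$
\lambda\cdot\frac{x_{k+1}}2\cdot\frac{n_k}4=\frac{c_1BH_{\rm pri}}{1600}.
$$
These intervals are disjoint, so $T\ge c_1\kappa BH_{\rm pri}/3200$.

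**Case 2: $|\mathcal K|>\kappa/2$.** For fixed $u$, define $f_i=\mathbf 1\{T_i\le n_k\}$ and $\psi_i=1$ if $u_i\in[x_k,y_k)$ for some $k\in\mathcal K$. Otherwise put $f_i=\psi_i=0$. Then $\sum_if_i^2T_i\le T$ and $\mathbb E\sum_i\psi_i\le\lambda\Gamma$. Applying Lemma 4.3(a) and averaging over $u$, as in (8), gives
$$
\frac{\lambda\kappa}4\le\lambda\sum_{k\in\mathcal K}\big(p_{n_k}(y_k)-p_{n_k}(x_k)\big)\le4\varepsilon\sqrt{NT}+\frac\lambda{80}.
$$
Hence $\sqrt{NT}\ge\lambda\kappa/(20\varepsilon)=\kappa H_{\rm pri}/4000$. ∎

*Proof of Corollary 4.6.* Let $c_0\le1$ be the constant in Theorem 4.5, and assume $R\le c_0\sqrt r/4$. Put $B_0=(4R/c_0)^2\le r$ and $\kappa=\lfloor\log r/\log B_0\rfloor$. Then $1\le\kappa\le\log_2r$, $r^{1/\kappa}\ge B_0$, and $\kappa\ge\log r/(2\log B_0)$. Since $\log B_0\le\sqrt{B_0}$,
$$
c_0\kappa r^{1/\kappa}\ge\tfrac12c_0\sqrt{B_0}\log r=2R\log r>T/H_{\rm pri}.
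$$
The first alternative of Theorem 4.5 thus fails. The second gives
$$
\sqrt{NT}\ge\frac{c_0H_{\rm pri}\log r}{4\log(4R/c_0)}.
$$
The remaining claim follows from $T/N=T^2/(NT)$. ∎

## G Proof of Proposition 4.7

Let the $f_i$ depend only on the protected output. Repeat the proof of Lemma 4.3 using only the first equality in (4), so that the indicators $I_{i,\iota}$ are omitted. This gives
$$
\Big|\sum_i\partial_{\theta_i}\mathbb Ef_i\Big|\le4\varepsilon N\Big(\sum_i\psi_i^2\Big)^{1/2}+8\delta N\sum_i\psi_i.\tag{10}
$$
The bound $3\sqrt n$ in Lemma 4.3(b) needs no privacy. Hence Lemma E.1(a) remains valid for $n\le c_1/x^2$, and (6) remains valid for $n=c_1/\gamma^2$.

Use the prior of Section E.2 with $s=K$ and the given $m$ and $\sigma$. It is admissible because $\Delta_j=\sigma\sqrt j$ for $j>m$. Note that $\gamma=\Delta_2$ and $H_{\rm BAI}=\sigma^{-2}$. The counts $T_i$ are functions of the protected output, so (7), (8) and (10) give
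$$
p_n(\Gamma)-p_n(\gamma)\le4\varepsilon N\sigma\sqrt{300M}+\frac1{80}\le\frac{\sqrt{300}}{50}+\frac1{80}<\frac12.
$$
Therefore $T>c_1K/(16\Delta_2^2)$. ∎
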